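\documentclass[3p,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\makeatletter
\def\ps@pprintTitle{\let\@oddhead\@empty\let\@evenhead\@empty
  \let\@oddfoot\@empty\let\@evenfoot\@empty}
\makeatother

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
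\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Op}{\mathscr{L}}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}

\begin{document}
\begin{frontmatter}
\title{Fourier Neural Operators and Their Derivatives:\\
A Short Proof of Universal Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Yao, Luo, Cao, Kovachki,
O'Leary-Roseberry, and Ghattas: Fourier neural operators (FNOs) approximate
operators between periodic Sobolev spaces together with their Fr\'echet
derivatives, uniformly on compact sets and with the derivative error in the
Hilbert--Schmidt norm. Two identities show that every polynomial operator on
finitely many Fourier modes belongs to a smooth one-parameter family whose other
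members are FNOs. Fourier truncation and the Weierstrass theorem then finish the
proof. No approximation theorem for neural networks is used, and one Fourier
layer with any smooth non-polynomial activation suffices. By adding one layer,
we also obtain the companion theorem in weighted Sobolev spaces, for more
activations and without its moment and local Lipschitz assumptions.
\end{abstract}
\begin{keyword}
Fourier neural operator, universal approximation, Fr\'echet derivative,
derivative-informed operator learning
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $\cG:\cX\to\cY$ be a differentiable operator between function spaces, such
as the map from the coefficient of a partial differential equation to its
solution. A surrogate that replaces $\cG$ in an optimization problem has to
reproduce the derivative $D\cG$ as well as the values of $\cG$. For
\textit{Fourier neural operators} (FNOs) \cite{li2021}, approximation of values
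was established by Kovachki, Lanthaler, and Mishra \cite{klm2021}. The main
theorem of Yao et al.\ \cite[Theorem~3.2]{yao2025} adds the derivative,
uniformly on compact sets. A companion result \cite[Theorem~4.3]{yao2025} treats
mean-square errors under input measures with unbounded support.

The obstacle specific to FNOs is that the linear part of a layer does not mix
frequencies. Thus a general map of the Fourier coefficients is not directly
available. The proof in \cite{yao2025}, following \cite{klm2021}, builds three
FNOs: one writes the Fourier coefficients into constant channels, one applies a
neural network to these channels, and one synthesizes the output. Each needs
derivative estimates, as do their composition and the approximate identity
layers that join them.

To our knowledge, this is the only available proof of the theorem. Later results
on derivative approximation concern encoder--decoder architectures
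\cite{defeo2026,gai2026} and functional input networks \cite{schmocker2026},
which do not have the frequency constraint; see \cite[Section~4.3]{gai2026} for
a comparison. For values alone, Lanthaler, Li, and Stuart \cite{lls2025} need
only one averaging layer, placed between lifting and projection maps that are
themselves neural networks. The work closest to ours is that of Choi, Han, and
Lim \cite[Lemma~4.4 and Appendix~B]{choi2026}. They approximate the values of
certain operators on the circle with a single Fourier layer by writing
\begin{equation}\label{eq:demod}
  \hat a(k)=\bigl(\hat a(k)e^{i\langle k,x\rangle}\bigr)\,e^{-i\langle k,x\rangle}.
\end{equation}
The first factor is produced by a Fourier multiplier and the second by a bias.

We combine \eqref{eq:demod} with a second known device: finite differences of a
smooth activation produce products. This device underlies the classical density
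proofs \cite{leshno1993,pinkus1999}, and its form with $2^n$ neurons for $n$
factors appears in \cite{lin2017}. We write the finite difference as an integral
that remains smooth at step size zero. Convergence of the values and of the
Fr\'echet derivatives, in every Sobolev norm, then follows from continuity.

\subsection{Contributions}

\begin{itemize}
\item[(C1)] \textit{Theorem~\ref{thm:compact}: Approximation on compact sets
with one Fourier layer.} We prove \cite[Theorem~3.2]{yao2025} for the same
architecture, operators, and norms. The proof has three short lemmas and composes
no networks. It also shows that one layer suffices and that the activation need
not be Lipschitz. From \cite{klm2021,yao2025} we keep only the idea of Fourier
truncation. Following a finite-rank reduction with polynomial approximation is
classical; see \cite{llavona1986}.

\item[(C2)] \textit{Theorem~\ref{thm:weighted}: Approximation in weighted
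Sobolev spaces with two Fourier layers.} We deduce a stronger form of
\cite[Theorem~4.3]{yao2025} from (C1) and dominated convergence. The additional
layer uses a variant of the clipping function of \cite[Lemma~D.2]{yao2025}. We
clip the input rather than the output, which removes the need to build a cutoff
functional out of FNO layers. No moments of the measure are required, as is also
the case for the spaces in which de Feo \cite{defeo2026} studies encoder--decoder
architectures.
\end{itemize}

\subsection{Outline of the Paper}
Section~\ref{sec:setting} fixes notation and records the calculus that we need.
Sections~\ref{sec:compact} and~\ref{sec:weighted} state the two theorems and
outline their proofs, and Section~\ref{sec:conclusions} concludes. The complete
proofs are in Appendices~\ref{app:compact} and~\ref{app:weighted}. They use no
result of \cite{yao2025}.

\section{Mathematical Setting and Preliminaries}\label{sec:setting}

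\subsection{Notation}

\paragraph{Periodic Sobolev Spaces}
On $\bT^d=\bR^d/2\pi\bZ^d$, we write
\[
  \hat u(k)=\frac{1}{(2\pi)^d}\int_{\bT^d}u(x)e^{-i\langle k,x\rangle}\,dx,
  \qquad
  \|u\|_{H^s}^2=(2\pi)^d\sum_{k\in\bZ^d}(1+|k|^2)^s|\hat u(k)|^2 .
\]
Throughout, $s,s',\delta\ge0$ are arbitrary real numbers and
\[
  \cX=H^s(\bT^d;\bR^{d_a}),\qquad
  \cX_\delta=H^{s+\delta}(\bT^d;\bR^{d_a}),\qquad
  \cY=H^{s'}(\bT^d;\bR^{d_u}).
\]
Let $\cP_N$ retain the Fourier modes with $|k|_\infty\le N$. In each of these
spaces, $\cP_N$ is an orthogonal projection and converges strongly to the
identity. We give the finite-dimensional space $E_N:=\cP_N\cX$ the inner product
of $\cX_\delta$.

\paragraph{Operators and Their Derivatives}
We write $\Op$ for bounded and $\HS$ for Hilbert--Schmidt linear operators. Let
$\cZ$ be the Hilbert space $\cY\oplus\HS(\cX_\delta,\cY)$. We denote by
$C^1_\delta$ the vector space of continuously Fr\'echet differentiable operators
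$\cG:\cX\to\cY$ for which
\[
  J\cG(a):=\bigl(\cG(a),\,D\cG(a)|_{\cX_\delta}\bigr)
\]
defines a continuous map $J\cG:\cX\to\cZ$. For a compact set $K\subset\cX$ and a
Borel probability measure $\mu$ on $\cX$, put
\[
  \|\cG\|_K:=\sup_{a\in K}\|J\cG(a)\|_\cZ,\qquad
  \|\cG\|_\mu^2:=\int_\cX\|J\cG(a)\|_\cZ^2\,d\mu(a).
\]
Thus $\|\cdot\|_\mu$ is the $W^{1,2}_{\mu,\delta}$ norm of \cite{yao2025}.

\subsection{Three Facts from Calculus}

Maps on a finite-dimensional space are said to converge \textit{locally in
$C^1$} if they and their first derivatives converge uniformly on compact sets.

\begin{enumerate}[label=(F\arabic*)]
\item\label{F:finite}
\textit{If $g\in C^1(E_N;\cY)$, then $g\circ\cP_N\in C^1_\delta$. If $g_n\to g$
locally in $C^1$, then $\|g_n\circ\cP_N-g\circ\cP_N\|_K\to0$ for every compact
$K\subset\cX$.}

Indeed, $D(g\circ\cP_N)(a)=Dg(\cP_Na)\cP_N$, the set $\cP_NK$ is compact, and
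\[
  \|A\cP_N\|_{\HS(\cX_\delta,\cY)}=\|A\|_{\HS(E_N,\cY)}
  \le(\dim E_N)^{1/2}\|A\|_{\Op(E_N,\cY)} .
\]

\item\label{F:smooth}
\textit{If $E$ is finite-dimensional and $f:E\times\bT^d\to\bR^n$ is smooth, then
$z\mapsto f(z,\cdot)$ is a $C^1$ map from $E$ to $H^r(\bT^d;\bR^n)$ for every
$r\ge0$. Its derivative is computed pointwise in $x$.}

Take an integer $m\ge r$ and apply Taylor's formula in $z$ to
$\partial_x^\alpha f$ for $|\alpha|\le m$. The remainders are uniform in $x$
because $\bT^d$ is compact. Hence the map is $C^1$ into $C^m(\bT^d;\bR^n)$, which
embeds continuously in $H^r(\bT^d;\bR^n)$.

\item\label{F:weierstrass}
\textit{Every $C^1$ map between finite-dimensional real vector spaces is a limit
of polynomial maps, locally in $C^1$.}

This is the Weierstrass theorem with first derivatives
\cite[Chapter~15]{treves1967}. To prove it, multiply the map by a smooth cutoff
equal to one on a large ball, convolve with a narrow Gaussian, and truncate the
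Taylor series of the resulting entire function.
\end{enumerate}

\section{Universal Approximation on Compact Sets}\label{sec:compact}

\subsection{Shallow Fourier Neural Operators}

We use the architecture of \cite[Section~3.1]{yao2025}. An FNO with $L$ layers
and activation $\sigma$ is a map $\cQ\circ\cL_L\circ\dots\circ\cL_1\circ\cR$.
Here $\cR$ and $\cQ$ multiply pointwise by matrices $R\in\bR^{d_v\times d_a}$ and
$Q\in\bR^{d_u\times d_v}$, and
\[
  \cL_\ell(v)(x)=\sigma\Bigl(W_\ell v(x)+b_\ell(x)
  +\sum_{|k|_\infty\le N}P_\ell(k)\hat v(k)e^{i\langle k,x\rangle}\Bigr),
\]
where $W_\ell\in\bR^{d_v\times d_v}$, $b_\ell:\bT^d\to\bR^{d_v}$, and
$P_\ell(k)=\overline{P_\ell(-k)}\in\bC^{d_v\times d_v}$. Scalar functions act on
vectors componentwise. All our FNOs have $W_\ell=0$, and their biases are
trigonometric polynomials.

\begin{definition}[Pre-Activations and Shallow FNOs]\label{def:shallow}
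A \textit{pre-activation} is a function of $a$ and $x$ given by a finite sum
\[
  \lambda(a)(x)=\real\sum_{k}\bigl(c_k^{\top}\hat a(k)+\beta_k\bigr)
  e^{i\langle k,x\rangle},\qquad c_k\in\bC^{d_a},\quad\beta_k\in\bC .
\]
A \textit{shallow FNO} is a finite sum $\cN(a)=\sum_jq_j\,\sigma(\lambda_j(a))$
with $q_j\in\bR^{d_u}$ and pre-activations $\lambda_j$. The vector space of
shallow FNOs is denoted by $\bS$.
\end{definition}

The pre-activations form a real vector space that contains the constants. Since
$a$ is real, $\lambda(a)$ is the sum of a real bias and the Fourier multiplier
with symbol $\frac12(c_k+\overline{c_{-k}})^\top$ applied to $a$. Hence a shallow
FNO is an FNO with one layer: $R$ pads $a$ with zero channels, channel $j$ of
$\cL_1$ computes $\sigma(\lambda_j(a))$, and $Q$ has columns $q_j$. Unused
channels receive zero weights.

Suppose that $\sigma$ is smooth and $\cN\in\bS$. For large $N$ we have
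$\cN=\cN\circ\cP_N$, and $(a,x)\mapsto\cN(a)(x)$ is smooth on $E_N\times\bT^d$.
Therefore $\bS\subset C^1_\delta$ by \ref{F:smooth} and \ref{F:finite}.

\subsection{Main Result}

\begin{theorem}[One-Layer Approximation in $C^1$ on Compact Sets]\label{thm:compact}
Let $\sigma\in C^\infty(\bR)$ be non-polynomial, and let $\cG\in C^1_\delta$, that is,
\begin{enumerate}[(i)]
\item $\cG\in C^1(\cX;\cY)$;
\item $D\cG\in C(\cX;\HS(\cX_\delta,\cY))$.
\end{enumerate}
For every compact $K\subset\cX$ and every $\epsilon>0$, some shallow FNO
$\cN\in C^1(\cX;\cY)$ with activation $\sigma$ satisfies
$\|\cG-\cN\|_K\le\epsilon$. In particular,
\[
  \sup_{a\in K}\|\cG(a)-\cN(a)\|_\cY\le\epsilon,\qquad
  \sup_{a\in K}\|D\cG(a)-D\cN(a)\|_{\HS(\cX_\delta,\cY)}\le\epsilon .
\]
\end{theorem}

\begin{proof}[A Sketch of the Proof]
Finite differences of $\sigma$ show that products of pre-activations are limits
of shallow FNOs (Lemma~\ref{lem:products}). By \eqref{eq:demod}, sums of such
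products include all polynomial operators on finitely many modes
(Lemma~\ref{lem:polynomials}). These approximate $\cP_N\circ\cG\circ\cP_N$ by the
Weierstrass theorem, and $\cP_N\circ\cG\circ\cP_N$ converges to $\cG$
(Lemma~\ref{lem:truncation}). Appendix~\ref{app:compact} gives the full argument.
\end{proof}

\subsection{Remarks on the Main Result}

\paragraph{On the Statement}
Theorem~\ref{thm:compact} contains \cite[Theorem~3.2]{yao2025}, which assumes in
addition that $\sigma$ is globally Lipschitz and does not restrict the depth.
Spatially varying biases belong to the architecture there, and the proof there
also uses sinusoidal biases.

\paragraph{On the Steps That Disappear}
The proof in \cite[Appendix~C]{yao2025} has eight lemmas, and only the truncation
lemma has a counterpart here. We need no replacement lemma for compositions, no
approximate identity layers, and no emulation of the Fourier transform or its
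inverse. We also do without the $C^1$ density theorem for neural networks, the
differentiability theory of superposition operators, the Fa\`a di Bruno formula,
and the Banach algebra property of $H^m$. The reason is that, after truncation,
each polynomial and each network in the proof is a smooth function of finitely
many real variables, so that \ref{F:smooth} applies.

\section{Universal Approximation in Weighted Sobolev Spaces}\label{sec:weighted}

\subsection{Assumptions}

\begin{assumption}\label{ass:weighted}
The activation $\sigma\in C^\infty(\bR)$ is non-polynomial and globally
Lipschitz, and $\mu$ is a Borel probability measure on $\cX$. The operator
$\cG\in C^1_\delta$ satisfies $\|\cG\|_\mu<\infty$, and $J\cG$ is bounded on
bounded subsets of $\cX$.
\end{assumption}

The hypotheses of \cite[Theorem~4.3]{yao2025} imply
Assumption~\ref{ass:weighted}. The activations there have the form
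$\sigma(t)=t\Phi(t)$, where $\Phi$ is smooth, $\Phi(-\infty)=0$,
$\Phi(+\infty)=1$, and $t\Phi'(t)\to0$ as $|t|\to\infty$. Thus $\sigma'$ has
limits $0$ and $1$. It is bounded and nonconstant, so $\sigma$ is Lipschitz and
non-polynomial.

Among the conditions of \cite[Assumption~4.1]{yao2025} are
$\cG\in C^1(\cX;\cY)$, $\|\cG\|_\mu<\infty$, and local Lipschitz bounds for $\cG$
and $D\cG$. Adding these two bounds gives
\[
  \|J\cG(a)-J\cG(a')\|_\cZ\le L(a,a')\,\|a-a'\|_\cX\qquad(a,a'\in\cX),
\]
where $L(a,a')$ is finite and nondecreasing in $\|a'\|_\cX$. For fixed $a$, the
factor $L(a,\cdot)$ is therefore bounded on each ball. Hence $J\cG$ is continuous
at $a$ and bounded on each ball.

\subsection{Main Result}

\begin{theorem}[Two-Layer Approximation in $W^{1,2}_{\mu,\delta}$]\label{thm:weighted}
Under Assumption~\ref{ass:weighted}, for every $\epsilon>0$, some FNO
$\cN\in C^1(\cX;\cY)$ with two layers and activation $\sigma$ satisfies
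\[
  \|\cG-\cN\|_{L^2_\mu(\cX;\cY)}^2
  +\|D\cG-D\cN\|_{L^2_\mu(\cX;\HS(\cX_\delta,\cY))}^2\le\epsilon^2 .
\]
\end{theorem}

\begin{proof}[A Sketch of the Proof]
Cutting off the target reduces the problem to bounded $J\cG$. The first layer
supplies a map that is close to $\cP_N$, has a controlled derivative, and sends
all of $\cX$ into a compact set (Lemma~\ref{lem:clip}). The second layer is given
by Theorem~\ref{thm:compact} on that set. Appendix~\ref{app:weighted} gives the
full argument.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Both operator approximation theorems of \cite{yao2025} follow from the fact that
shallow FNOs approximate products of their own pre-activations, with derivatives.
One layer suffices on compact sets, and two suffice for measures with unbounded
support. Like the original theorems, ours are qualitative. A product of $n$
factors uses $2^n$ channels and output weights of order $h^{-n}$ for a small step
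$h$, so the construction says nothing about the best size of an FNO or about how
to train it.

\appendix
\renewcommand{\thesection}{\Alph{section}}

\section{Proofs on Compact Sets}\label{app:compact}

Let $\sigma$ be smooth and non-polynomial. We write $\overline{\bS}$ for the
closure of $\bS$ in $C^1_\delta$ under the seminorms $\|\cdot\|_K$. It is a closed
linear subspace, and Theorem~\ref{thm:compact} says that it is all of
$C^1_\delta$.

\subsection{Products and Polynomials}

\begin{lemma}[Products]\label{lem:products}
Let $\lambda_1,\dots,\lambda_n$ be pre-activations, $n\ge1$, and let
$q\in\bR^{d_u}$. Then the operator $a\mapsto q\,\lambda_1(a)\cdots\lambda_n(a)$
belongs to $\overline{\bS}$.
\end{lemma}

\begin{proof}
Since $\sigma$ is not a polynomial, $\sigma^{(n)}(t_0)\ne0$ for some $t_0$. For
$h\in\bR$ and $z\in\bR^n$, set
\[
  \pi_h(z):=\frac{z_1\cdots z_n}{\sigma^{(n)}(t_0)}
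  \int_{[0,1]^n}\sigma^{(n)}\bigl(t_0+h\langle\tau,z\rangle\bigr)\,d\tau .
\]
This function is smooth in $(h,z)$, and $\pi_0(z)=z_1\cdots z_n$. We have
\[
  \partial_{\tau_1}\cdots\partial_{\tau_n}\,\sigma\bigl(t_0+h\langle\tau,z\rangle\bigr)
  =h^nz_1\cdots z_n\,\sigma^{(n)}\bigl(t_0+h\langle\tau,z\rangle\bigr).
\]
Integrating once in each $\tau_j$ therefore gives, for $h\ne0$,
\begin{equation}\label{eq:difference}
  \pi_h(z)=\frac{1}{h^n\sigma^{(n)}(t_0)}\sum_{\tau\in\{0,1\}^n}
  (-1)^{n-\tau_1-\dots-\tau_n}\,\sigma\bigl(t_0+h\langle\tau,z\rangle\bigr).
\end{equation}
Define $\cN_h(a):=q\,\pi_h(\lambda_1(a),\dots,\lambda_n(a))$. Then $\cN_0$ is the
operator in the statement. For $h\ne0$, formula \eqref{eq:difference} shows that
$\cN_h\in\bS$, because $t_0+h\sum_j\tau_j\lambda_j$ is a pre-activation.

Choose $N$ so that $\lambda_j=\lambda_j\circ\cP_N$ for all $j$. The function
$(h,a,x)\mapsto\cN_h(a)(x)$ is smooth on $\bR\times E_N\times\bT^d$. By
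\ref{F:smooth}, the map $(h,a)\mapsto\cN_h(a)$ is $C^1$ from $\bR\times E_N$ to
$\cY$. This map and its derivative are uniformly continuous on compact sets, so
$\cN_h\to\cN_0$ locally in $C^1$ on $E_N$ as $h\to0$. By \ref{F:finite},
$\cN_0\in C^1_\delta$ and $\|\cN_h-\cN_0\|_K\to0$ for every compact
$K\subset\cX$.
\end{proof}

\begin{lemma}[Polynomials]\label{lem:polynomials}
If $p:E_N\to\cP_N\cY$ is a polynomial map, then $p\circ\cP_N\in\overline{\bS}$.
\end{lemma}

\begin{proof}
Let $\cA$ be the real algebra of functions of $(a,x)$ spanned by products of
pre-activations. Every real trigonometric polynomial in $x$ is a pre-activation,
so it lies in $\cA$. For a component $a_j$ of $a$, write
\[
  \hat a_j(k)=\bigl(\hat a_j(k)e^{i\langle k,x\rangle}\bigr)\,e^{-i\langle k,x\rangle}.
\]
The real and imaginary parts of both factors are pre-activations. Hence
$\real\hat a_j(k)$ and $\imag\hat a_j(k)$ lie in $\cA$. Each component of
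$p(\cP_Na)(x)$ is a finite sum of trigonometric polynomials in $x$ multiplied by
polynomials in these quantities, so it too lies in $\cA$. Thus $p\circ\cP_N$ is a
finite sum of operators covered by Lemma~\ref{lem:products}.
\end{proof}

\subsection{Fourier Truncation}

\begin{lemma}[Truncation]\label{lem:truncation}
Let $\cG\in C^1_\delta$ and $\cG_N:=\cP_N\circ\cG\circ\cP_N$. Then
$\|J\cG_N(a)\|_\cZ\le\|J\cG(\cP_Na)\|_\cZ$ for all $a\in\cX$, and
$\|\cG-\cG_N\|_K\to0$ for every compact $K\subset\cX$.
\end{lemma}

\begin{proof}
Define $\Pi_N(u,A):=(\cP_Nu,\cP_NA\cP_N)$ on $\cZ$. The chain rule gives
$J\cG_N(a)=\Pi_NJ\cG(\cP_Na)$. Use orthonormal bases of sines and cosines in
$\cX_\delta$ and $\cY$. Then $\|(u,A)\|_\cZ$ is the $\ell^2$ norm of the
coefficients of $u$ and the matrix entries of $A$, and $\Pi_N$ keeps those whose
frequencies satisfy $|k|_\infty\le N$. Hence $\|\Pi_N\|\le1$, which proves the
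first claim, and $\Pi_N$ converges strongly to the identity.

If the second claim fails, there are $N_j\to\infty$ and $a_j\in K$ for which
$\|J\cG_{N_j}(a_j)-J\cG(a_j)\|_\cZ$ stays away from zero. Passing to a
subsequence, we may assume that $a_j\to a$. Then also $\cP_{N_j}a_j\to a$, and the
continuity of $J\cG$ gives
\[
  \|J\cG_{N_j}(a_j)-J\cG(a)\|_\cZ
  \le\|J\cG(\cP_{N_j}a_j)-J\cG(a)\|_\cZ+\|\Pi_{N_j}J\cG(a)-J\cG(a)\|_\cZ\to0 .
\]
Since $J\cG(a_j)\to J\cG(a)$ as well, this is a contradiction.
\end{proof}

\subsection{Proof of the Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:compact}]
We have $\cG_N=g\circ\cP_N$, where $g=\cP_N\circ\cG|_{E_N}$ is a $C^1$ map between
the finite-dimensional spaces $E_N$ and $\cP_N\cY$. By \ref{F:weierstrass}, there
are polynomial maps $p_n\to g$ locally in $C^1$. Lemma~\ref{lem:polynomials} gives
$p_n\circ\cP_N\in\overline{\bS}$, so $\cG_N\in\overline{\bS}$ by \ref{F:finite}.
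Lemma~\ref{lem:truncation} now gives $\cG\in\overline{\bS}$.
\end{proof}

\section{Extension to Unbounded Inputs}\label{app:weighted}

In this appendix, Assumption~\ref{ass:weighted} is in force.

\subsection{Clipping the Input}

\begin{lemma}[Clipping Layer]\label{lem:clip}
For each $N$ there are a constant $C_N$ and maps $\cT_h\in C^1(\cX;E_N)$, $h>0$,
with the following properties.
\begin{enumerate}[(i)]
\item The range of each $\cT_h$ has compact closure in $\cX$.
\item If $\cH\in\bS$, then $\cH\circ\cT_h$ is an FNO with two layers.
\item If $\cH\in C^1_\delta$, then $\cH\circ\cT_h\in C^1_\delta$ and, for every
$a\in\cX$,
\[
  \|J(\cH\circ\cT_h)(a)\|_\cZ\le C_N\|J\cH(\cT_h(a))\|_\cZ,\qquad
  \lim_{h\to0}J(\cH\circ\cT_h)(a)=J(\cH\circ\cP_N)(a).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $t_1,t_2$ with $\sigma'(t_1)\ne\sigma'(t_2)$, and define
\[
  \rho(t):=\frac{\sigma(t_1+t)-\sigma(t_2+t)-\sigma(t_1)+\sigma(t_2)}
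  {\sigma'(t_1)-\sigma'(t_2)},\qquad
  \cT_h(a):=\frac1h\,\cP_N\bigl[\rho(h\cP_Na)\bigr].
\]
Then $\rho(0)=0$ and $\rho'(0)=1$. Both $\rho$ and $\rho'$ are bounded because
$\sigma$ is Lipschitz. By \ref{F:smooth}, $\cT_h$ is $C^1$, and
\[
  D\cT_h(a)w=\cP_N\bigl[\rho'(h\cP_Na)\,\cP_Nw\bigr],
\]
where the product is componentwise. We shall use the bound
$\|\cP_Nu\|_{\cX_\delta}\le\kappa_N\|u\|_{L^2}$ with
$\kappa_N:=(1+dN^2)^{(s+\delta)/2}$.

\textit{Part (i).} Since $\rho$ is bounded, the range of $\cT_h$ is a bounded
subset of the finite-dimensional space $E_N$.

\textit{Part (ii).} Let the first layer compute $v=(v_1,v_2)$, where
$v_j=\sigma(t_j+h\cP_Na)$. Then $\cT_h(a)=\alpha\,\cP_N(v_1-v_2)+\gamma$ for
constants $\alpha\in\bR$ and $\gamma\in\bR^{d_a}$. Thus each pre-activation of
$\cH$, evaluated at $\cT_h(a)$, is a pre-activation in the variable $v$. These
define the second layer.

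\textit{Part (iii).} Put $C_N:=\kappa_N\sup|\rho'|\ge1$. The formula for $D\cT_h$
gives
\[
  \|D\cT_h(a)\|_{\Op(\cX_\delta,\cX_\delta)}\le C_N,\qquad
  \|D\cT_h(a)-\cP_N\|_{\Op(\cX_\delta,\cX_\delta)}
  \le\kappa_N\|\rho'(h\cP_Na)-1\|_{L^\infty}.
\]
As $h\to0$, we have $\rho(ht)/h\to t$ and $\rho'(ht)\to1$ uniformly for bounded
$t$. For fixed $a$, the function $\cP_Na$ is bounded, so $\cT_h(a)\to\cP_Na$ in
$E_N$ and $D\cT_h(a)\to\cP_N$ in $\Op(\cX_\delta,\cX_\delta)$. All the claims now
follow from the chain rule
\[
  J(\cH\circ\cT_h)(a)=\bigl(\cH(\cT_h(a)),\,D\cH(\cT_h(a))\,D\cT_h(a)\bigr),
\]
the continuity of $J\cH$, and the inequality $\|AB\|_\HS\le\|A\|_\HS\|B\|_\Op$.
\end{proof}

\subsection{Proof of the Weighted Result}

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
We first reduce to the case of bounded $J\cG$. Let
$\chi(a):=\varphi(\|a\|_\cX^2)$, where $\varphi\in C_c^\infty(\bR)$ equals one on
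$[-1,1]$. Then $\chi$ is smooth with bounded support, and $\chi$ and $D\chi$ are
bounded. For $r\ge1$, put $\cG^r(a):=\chi(a/r)\cG(a)$, so that
\[
  D\cG^r(a)w=\chi(a/r)\,D\cG(a)w+r^{-1}\bigl(D\chi(a/r)w\bigr)\,\cG(a).
\]
As an operator in $w$, the last term has rank at most one. It is continuous in $a$
with values in $\HS(\cX_\delta,\cY)$, and its norm is at most
$\|D\chi(a/r)\|_{\cX'}\|\cG(a)\|_\cY$. Hence $\cG^r\in C^1_\delta$ and
$\|J\cG^r(a)\|_\cZ\le C\|J\cG(a)\|_\cZ$, with $C$ independent of $r$ and $a$.
Since $J\cG^r(a)=J\cG(a)$ for $r>\|a\|_\cX$, dominated convergence gives
$\|\cG-\cG^r\|_\mu\to0$. Each $J\cG^r$ vanishes outside a ball, so it is bounded
by Assumption~\ref{ass:weighted}. We may therefore assume that
$\|J\cG\|_\cZ\le M$ on all of $\cX$.

By Lemma~\ref{lem:truncation}, $J\cG_N\to J\cG$ pointwise and
$\|J\cG_N\|_\cZ\le M$. By dominated convergence, we can fix $N$ with
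\[
  \|\cG-\cG_N\|_\mu\le\epsilon/3 .
\]
Since $\cG_N\circ\cP_N=\cG_N$, Lemma~\ref{lem:clip}(iii) shows that
$J(\cG_N\circ\cT_h)\to J\cG_N$ pointwise as $h\to0$, with norms at most $C_NM$.
By dominated convergence again, we can fix $h>0$ with
\[
  \|\cG_N-\cG_N\circ\cT_h\|_\mu\le\epsilon/3 .
\]
The set $K:=\overline{\cT_h(\cX)}$ is compact by Lemma~\ref{lem:clip}(i).
Theorem~\ref{thm:compact} provides $\cH\in\bS$ with
$\|\cG_N-\cH\|_K\le\epsilon/(3C_N)$, and Lemma~\ref{lem:clip}(iii) applied to
$\cG_N-\cH$ gives
\[
  \|\cG_N\circ\cT_h-\cH\circ\cT_h\|_\mu\le C_N\|\cG_N-\cH\|_K\le\epsilon/3 .
\]
By Lemma~\ref{lem:clip}(ii) and (iii), $\cN:=\cH\circ\cT_h$ is a two-layer FNO in
$C^1_\delta$. Adding the three bounds yields $\|\cG-\cN\|_\mu\le\epsilon$.
\end{proof}

\end{document}
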